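# Cure Models when Follow-up Is Sufficient Only for an Unknown Majority

Claude

*Autonomous unpublished manuscript*

## Abstract

A mixture cure model describes a population in which some subjects never experience the event of interest. When the cure probability is logistic and the survival function of the uncured subjects is unspecified, the logistic coefficients are usually identified by assuming sufficient follow-up: at every covariate value, all events occur before the study ends.

In this paper the assumption may fail, by any amount, on an unknown set of covariate values of probability at most $\varepsilon$. We show that the coefficients are identifiable if $\varepsilon<1/2$ and are not if $\varepsilon>1/2$. We then determine their minimax risk up to constants when the hazard is $s$-Hölder in $d$ covariates. For fixed $\varepsilon\in(0,1/2)$ it has order $(\log n/n)^{s/(2s+d)}/(\log n)^2$. For $s>d/2$ we also cover every sequence $\varepsilon\to0$. Root-$n$ estimation is then possible if and only if $\varepsilon=O(n^{-d/(4s+2d)})$, and a single estimator attains the optimal rate in probability without knowing $\varepsilon$. No smoothness is required of the censoring law, of the covariate density, or of the set where follow-up is insufficient.

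## 1 Introduction

Cure models are used for time-to-event data when part of the population will never experience the event; see Maller & Zhou (1996). Patilea & Van Keilegom (2020), hereafter PVK, studied a model in which the probability $\phi(x,\beta)$ of being uncured is parametric. The lifetime distribution of the uncured subjects, called the *latency*, is arbitrary, and inversion formulae express it through $\beta$ and the law of the observations. Identification rests on their condition (2.6) of *sufficient follow-up*: for every $x$, a subject who outlives the last observable event time is cured. (References to PVK use the numbering of the arXiv version.)

With an arbitrary latency, this condition can hold at some covariate values and fail at others. A study may record all relapses for most types of patient and miss the late relapses of a subgroup that nobody has identified. One would like the parametric cure fraction to carry information from the well followed subjects to the others. We ask whether $\beta$ can be recovered without knowing who is well followed, and at what rate.

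The question is particular to this model. Under proportional hazards all latencies have the same support, so a common study period is sufficient for everybody or for nobody. With a nonparametric cure fraction, there is no parameter to transfer between subjects.

Suppose that follow-up is insufficient on a set of probability at most $\varepsilon$, with $\varepsilon$ bounded away from $1/2$ from below. Suppose also that the hazard is $s$-Hölder in $d$ covariates. Our main result is that the minimax risk has the order of

$$
\psi_n(\varepsilon)=\frac1{\sqrt n}+\frac{\varepsilon}{\ell^2}\Big(\frac{\ell}{n}\Big)^{r},
\qquad r=\frac{s}{2s+d},\qquad \ell=\log\big(e+\varepsilon^2n^{1-2r}\big).
\tag{1.1}
$$

This holds for all such $\varepsilon$ if $s>d/2$, and for $\varepsilon$ above a negative power of $n$ otherwise. For example, let $d=1$ and $s=2$. The root-$n$ rate survives exactly when $\varepsilon=O(n^{-1/10})$, and for fixed $\varepsilon>0$ the rate is $n^{-2/5}(\log n)^{-8/5}$.

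Section 2 describes the model, settles its identifiability and discusses earlier work. Section 3 defines the estimator. Section 4 bounds its risk under general conditions on a preliminary estimator, gives the matching lower bound, and checks the conditions for local polynomial estimators. The longer proofs are collected in the Appendix.

## 2 The model

### 2.1 A mixture cure model with partly sufficient follow-up

Let $T\in(0,\infty]$ be the lifetime, with $T=\infty$ for cured subjects. Let $C$ be the censoring time and $X\in[0,1]^d$ the covariate. We observe $n$ independent copies of $(Y,\delta,X)$, where $Y=T\wedge C$ and $\delta=\mathbf 1\{T\le C\}$. As in Lu (2008), the study has a finite duration, which we take to be 1. Put

$$
\phi(x,\beta)=\phi_\beta(x)=\frac{\exp\{(1,x^\top)\beta\}}{1+\exp\{(1,x^\top)\beta\}},\qquad \beta\in B,
$$

where $B\subset\mathbb R^{d+1}$ is compact and has 0 in its interior.

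Fix $s>0$, $L>1$ and $0<\kappa<1/2$, and let $\underline s=\lceil s\rceil-1$. We write $\|f\|_s\le L$ if the derivatives of $f$ of orders $0,\dots,\underline s$ are bounded by $L$, and those of order $\underline s$ are $(s-\underline s)$-Hölder with constant $L$. We assume the following.

- **(M1)** $X$ has a density with values in $[1/L,L]$.
- **(M2)** $C\perp T\mid X$, $0\le C\le1$, and $\mathbb P(Y=1\mid x)\ge\kappa$ for all $x$.
- **(M3)** On $[0,1]$, $T$ has a conditional hazard rate $\lambda(t\mid x)$, and $\|\lambda(t\mid\cdot)\|_s\le L$ for all $t$.
- **(M4)** $\mathbb P(T<\infty\mid x)=\phi(x,\beta_0)$ for some $\beta_0\in B$.

Write $S(t\mid x)=\mathbb P(T>t\mid x)$ and

$$
p(x)=1-S(1\mid x),\qquad g(x)=\phi(x,\beta_0)-p(x)=\mathbb P(1<T<\infty\mid x)\ge0 .
$$

Condition (2.6) of PVK holds at $x$ exactly when $x$ belongs to $A=\{g=0\}$. We replace that condition by the following one.

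- **(M5)** $\mathbb P(X\notin A)\le\varepsilon$.

Let $\mathcal P(\varepsilon)$ be the set of laws satisfying (M1)–(M5).

### 2.2 The inversion formulae without sufficient follow-up

Given $X=x$, let $H(\cdot\mid x)$ and $F_C(\cdot\mid x)$ be the laws of $Y$ and $C$, and let $H_1(\cdot\mid x)$ be the subdistribution of the uncensored times. On $[0,1]$ we have $\lambda(t\mid x)\,dt=H_1(dt\mid x)/H([t,\infty)\mid x)$, so $p$ is identified.

To each $\beta$, PVK attach the latency hazard

$$
\Lambda^\beta_{T,0}(dt\mid x)=\frac{H_1(dt\mid x)}{H([t,\infty)\mid x)-[1-\phi(x,\beta)]F_C([t,\infty)\mid x)}
=\frac{-S(dt\mid x)}{S(t\mid x)-1+\phi(x,\beta)} .
$$

The second form follows by cancelling $F_C([t,\infty)\mid x)$. As long as the denominator is positive, the product-integral is therefore

$$
\prod_{u\le t}\{1-\Lambda^\beta_{T,0}(du\mid x)\}=1-\frac{1-S(t\mid x)}{\phi(x,\beta)} .
\tag{2.1}
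$$

If $\phi_\beta\ge p$, this is a survival function on $[0,1]$. Placing its remaining mass $1-p/\phi_\beta$ after time 1 gives a cure model with parameter $\beta$ that reproduces the observed law. Without an assumption on follow-up, the data thus tell us only that $\phi_{\beta_0}\ge p$.

The same cancellation occurs for estimated subdistributions without common atoms. Consequently the likelihood written in Section 3 of the arXiv version of PVK does not vary with $\beta$ where it is defined. Our criterion will instead use the mass that (2.1) leaves at $t=1$. At $\beta_0$ this mass is nonnegative everywhere and zero on $A$.

### 2.3 Identification

Suppose that two members of $\mathcal P(\varepsilon)$, with parameters $\beta$ and $\beta'$, give the same observed law. If $\varepsilon<1/2$, then $\phi_\beta=p=\phi_{\beta'}$ on a set of positive Lebesgue measure. Hence $\beta=\beta'$.

For the converse we use a construction that will serve again for the lower bound. Given $\beta$ and a function $p\le\phi_\beta$, take

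$$
X\text{ uniform},\qquad C=1,\qquad \mathbb P(T\le t\mid x)=\min\{tp(x),\phi(x,\beta)\},\quad 0\le t<\infty.
\tag{2.2}
$$

On $[0,1]$ the hazard is $p/(1-tp)$, so (M1)–(M4) hold if $\|p-1/2\|_s$ is small enough. The observed law depends only on $p$.

Now let $\varepsilon>1/2$. Let $m$ be the convolution of $y\mapsto\min(0,y)$ with a smooth even density supported by $\{|y|\le\varepsilon-1/2\}$. Then $m(y)\le\min(0,y)$, with equality outside that interval. Define $p$ by $\operatorname{logit}p(x)=a\,m(x_1-1/2)$, with $a>0$ small. Then (2.2) belongs to $\mathcal P(\varepsilon)$ both for the linear predictor $0$ and for the linear predictor $a(x_1-1/2)$. We have proved the following.

**Theorem 2.1.** *In $\mathcal P(\varepsilon)$, the parameter $\beta_0$ is identifiable if $\varepsilon<1/2$ and is not identifiable if $\varepsilon>1/2$.*

### 2.4 Relation to earlier approaches

**Cure models.** Burke & Patilea (2021) and Musta, Patilea & Van Keilegom (2022) estimate $\beta$ without using a latency model, assuming sufficient follow-up at all covariate values. Yuen, Musta & Van Keilegom (2025) test that assumption for categorical covariates. Escobar-Bach & Van Keilegom (2019) correct for insufficient follow-up by extrapolating in time, under extreme value conditions on the latency. We extrapolate across covariate values and assume nothing about the shape of the unobserved tail. The majority rule in Theorem 2.1 has a known counterpart for invalid instruments (Kang *et al.* 2016).

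**One-sided contamination.** The closest result is that of Carpentier, Delattre, Roquain & Verzelen (2021). They observe $N$ independent Gaussian variables with unit variance and a common mean, except that up to $k$ of the means are shifted upwards. For $2\sqrt N\le k\le N/2$, they use Chebyshev polynomials to obtain the minimax rate $(k/N)\log^{-3/2}(k^2/N)$. The idea of exploiting a sign constraint through the behaviour of polynomials at an endpoint is taken from their work.

Our problem has no given cells that are either clean or contaminated, since $A^c$ may meet every open set. Binning at a single width $h$ creates a bias of order $h^s$. For fixed $\varepsilon$, balancing this bias against their rate gives $(n\log^3n)^{-r}$, which exceeds (1.1) by the factor $(\log n)^{2d/(2s+d)}$. We remove this loss by using many resolutions in the same polynomial.

**Nonsmooth functionals.** The pairing of polynomial approximation with moment matching goes back to Lepski, Nemirovski & Spokoiny (1999). Truncated products of multiresolution components were used for smooth functionals by Kerkyacharian & Picard (1996) and Robins *et al.* (2008). Here the degree of the products may grow like $\log n$.

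## 3 Minimum contrast estimation

Choose an integer $2\le K\le\log n$. Let $h$ and $b$ be the largest powers of $1/2$ not exceeding $(K/n)^{1/(2s+d)}$ and $(\log^3n/n)^{1/d}$, respectively. Put $\sigma=h^s$.

Split the sample by index into $6K$ groups of size $\lfloor n/(6K)\rfloor$. Let $\widehat p_i$ be an estimator of $p$ computed from group $i$; Section 4.4 gives an example. Let $P_n$ be the empirical measure of all the covariates.

Fix an integer $q\ge s+d/2$. For $l\ge0$, let $\Pi_l$ be the orthogonal projection in $L^2([0,1]^d)$ onto the functions that are polynomials of degree less than $q$ on each dyadic cube of side $2^{-l}h$. The constants $D_1,\dots,D_5$ below are chosen in the proof of Theorem 4.1.

**Screening.** Let $\widetilde p$ be the pointwise median of $\Pi_0\widehat p_i$ over $2K\le i\le6K$. In the spirit of Rousseeuw (1984), take

$$
\widetilde\beta\in\arg\max_{\beta\in B}P_n\{|\widetilde p-\phi_\beta|\le D_1\sigma\},
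\qquad w=\mathbf 1\{|\widetilde p-\phi_{\widetilde\beta}|\le D_3\sigma\}.
$$

The weight $w$ discards covariate values with a large missing mass. Missing masses of order $\sigma$ may remain.

**The contrast.** Let $\mathcal T_K$ be the Chebyshev polynomial of degree $K$. Define

$$
\Phi(v)=\frac{1-\mathcal T_K(1-2v)}{2K^2v},\qquad
\rho(v)=\{1-\Phi(v)\}^2=\sum_{j=2}^{2K-2}a_jv^j .
$$

On $[0,1]$ the function $\rho$ is bounded by 1, and it rises from 0 over a distance of order $K^{-2}$. With $M=D_4\sigma$, we would like to minimize

$$
Q_n(\beta)=P_n\big[w\,\rho\big((\phi_\beta-p)/M\big)\big].
$$

**Estimating the contrast.** Put $\widehat u_{i,0}=\phi_\beta-\Pi_0\widehat p_i$ and $\widehat u_{i,l}=(\Pi_{l-1}-\Pi_l)\widehat p_i$ for $l\ge1$. With $J=D_5K$, let

$$
\widehat\rho_\beta=\sum_{j=2}^{2K-2}\frac{a_j}{M^j}
\sum_{\substack{l_1,\dots,l_j\ge0\\ l_1+\dots+l_j\le J}}\ \prod_{i=1}^j\widehat u_{i,l_i}.
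\tag{3.1}
$$

The factors of each product come from different groups. The bound on $l_1+\dots+l_j$ allows some factors to have a fine resolution, while keeping the variance only exponential in $K$. The estimator is

$$
\widehat\beta_K\in\arg\min\big\{\widehat Q_n(\beta):\ \beta\in B,\ \|\beta-\widetilde\beta\|\le D_2\sigma\big\},
\qquad \widehat Q_n(\beta)=P_n(w\widehat\rho_\beta).
$$

## 4 Asymptotic results

Fix $\bar\varepsilon<1/2$. The letters $c$ and $D$ denote positive constants that may change from line to line. They depend only on $s,d,L,\kappa,B,\bar\varepsilon$ and on the constants in the conditions below.

### 4.1 Rate of convergence

We assume that there is an event $\mathcal E_n$, determined by the covariates, with $\mathbb P(\mathcal E_n^c)\le D/n$. On this event, and conditionally on the covariates, we require the following.

- **(A1)** The restrictions of the $\widehat p_i$ to the dyadic cubes of side $b$ are independent across groups and cubes.
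- **(A2)** For all $i$ and $x$, the bias of $\widehat p_i(x)$ is at most $Db^s$ in absolute value, and its variance is at most $DK/(nb^d)$.

**Theorem 4.1.** *Assume that (A1)–(A2) hold uniformly over $\mathcal P(\bar\varepsilon)$. The constants $D_1,\dots,D_5$ and a constant $D_*\ge2$ can be chosen so that, for all large $n$, all $\varepsilon\le\bar\varepsilon$ and all $2\le K\le\log n$,*

$$
\sup_{\mathcal P(\varepsilon)}\mathbb E\|\widehat\beta_K-\beta_0\|
\le D_*\frac{\varepsilon}{K^2}\Big(\frac Kn\Big)^r+D_*^K\big(n^{-1/2}+b^s\big).
\tag{4.1}
$$

### 4.2 Optimality

**Theorem 4.2.** *For all large $n$, all $0\le\varepsilon\le\bar\varepsilon$, every coordinate $j$ and every estimator $\widehat\beta$,*

$$
\sup_{\mathcal P(\varepsilon)}\mathbb P\big(|\widehat\beta_j-\beta_{0j}|\ge c\,\psi_n(\varepsilon)\big)\ge\frac13 .
$$

The bound applies to each slope as well as to the intercept. Its proof uses only laws of the form (2.2), so it remains valid if the censoring and covariate laws are known to be those of (2.2).

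Let $\mathcal R_n(\varepsilon)=\inf_{\widehat\beta}\sup_{\mathcal P(\varepsilon)}\mathbb E\|\widehat\beta-\beta_0\|$. The two theorems and Section 4.4 give the main result.

**Theorem 4.3.** *If $s>d/2$, then $\mathcal R_n(\varepsilon)\asymp\psi_n(\varepsilon)$ uniformly in $0\le\varepsilon\le\bar\varepsilon$. In particular,*

$$
\mathcal R_n(\varepsilon)=O(n^{-1/2})\quad\text{if and only if}\quad\varepsilon=O\big(n^{-d/(4s+2d)}\big).
$$

*If $s\le d/2$, then $\mathcal R_n(\varepsilon)\asymp\psi_n(\varepsilon)$ uniformly in $n^{-\alpha}\le\varepsilon\le\bar\varepsilon$, for each fixed $0<\alpha<s/d-r$. Hence, for all $s$ and $d$ and each fixed $\varepsilon\in(0,1/2)$,*

$$
\mathcal R_n(\varepsilon)\asymp\Big(\frac{\log n}{n}\Big)^{s/(2s+d)}\frac1{(\log n)^2}.
$$

The last rate is $o(n^{-r})$. Thus $\beta_0$ is estimated faster than the usual pointwise rate for $p$, although no point of $A$ is known. We do not determine the risk when $s\le d/2$ and $\varepsilon$ lies below the stated range.

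### 4.3 Unknown extent of insufficient follow-up

The estimator depends on $\varepsilon$ only through the choice of $K$. For $s\le d/2$, the choice used to prove Theorem 4.3 does not involve $\varepsilon$. For $s>d/2$ we select $K$ by the method of Lepski (1991). Put $v_K=(2D_*)^Kn^{-1/2}$, and let $\widehat K$ be the smallest $K\ge2$ such that

$$
\|\widehat\beta_K-\widehat\beta_{K'}\|\le2v_{K'}\qquad\text{for all }K\le K'\le\log n .
$$

**Theorem 4.4.** *If $s>d/2$ and the assumptions of Theorem 4.1 hold, then*

$$
\lim_{t\to\infty}\limsup_{n\to\infty}\ \sup_{0\le\varepsilon\le\bar\varepsilon}\ \sup_{\mathcal P(\varepsilon)}
\mathbb P\big(\|\widehat\beta_{\widehat K}-\beta_0\|>t\,\psi_n(\varepsilon)\big)=0 .
$$

In particular, this estimator is root-$n$ consistent when follow-up is sufficient everywhere. All these results concern rates: the tuning constants depend on the model constants, including $s$, and we make no claim about performance in small samples.

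### 4.4 Checking the conditions for local polynomial estimators

We apply the product-integral to a local polynomial estimator of the cumulative hazard, of the kind studied by Li & Doss (1995).

Fix a group and a dyadic cube $I$ of side $b$ with lower corner $x_I$. Sums over $j$ run over the subjects of the group with $X_j\in I$. Let $k=\lfloor n/(6K)\rfloor b^d$, so that $c\log^2n\le k\le\log^3n$. Let $U(x)$ be the vector of monomials in $(x-x_I)/b$ of degree at most $\underline s$, and put

$$
\Gamma(t)=k^{-1}\sum_j\mathbf 1\{Y_j\ge t\}U(X_j)U(X_j)^\top .
$$

By (M1), the eigenvalues of $\mathbb E\Gamma(0)$ are at least a constant $2c_0>0$. Let $\iota(t)$ indicate that the eigenvalues of $\Gamma(t)$ are at least $\kappa c_0/2$. For $x\in I$, define

$$
W_j(t,x)=\iota(t)\,\mathbf 1\{Y_j\ge t\}\,k^{-1}U(x)^\top\Gamma(t)^{-1}U(X_j),
\qquad
\widehat\Lambda(dt\mid x)=\sum_jW_j(t,x)N_j(dt),
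$$

where $N_j(t)=\delta_j\mathbf 1\{Y_j\le t\}$, and $W_j=0$ when $\iota=0$. Finally let $\widehat S(t\mid x)=\prod_{u\le t}\{1-\widehat\Lambda(du\mid x)\}$ and $\widehat p(x)=1-\widehat S(1\mid x)$. Condition (A1) is immediate.

Let $\mathcal E_n$ be the event that, for every group and cube, there are at most $2Lk$ subjects and the eigenvalues of $\Gamma(0)$ are at least $c_0$. Bernstein's inequality, applied to each entry, gives $\mathbb P(\mathcal E_n^c)\le Dne^{-ck}\le D/n$.

Condition on covariates in $\mathcal E_n$. By (M2) and Hoeffding's inequality, $\iota(1)=1$ with probability at least $1-De^{-ck}$, and then $\iota=1$ throughout $[0,1]$. In all cases $|W_j|\le D/k$, so $|\widehat S|\le(1+D/k)^{2Lk}\le D$. Duhamel's identity (Gill & Johansen 1990) gives

$$
\widehat p(x)-p(x)=\int_0^1\widehat S(t-\mid x)\,\frac{S(1\mid x)}{S(t\mid x)}\,
\big\{\widehat\Lambda(dt\mid x)-\lambda(t\mid x)\,dt\big\}.
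$$

The measure in braces equals

$$
\sum_jW_j\big\{N_j(dt)-\mathbf 1\{Y_j\ge t\}\lambda(t\mid X_j)\,dt\big\}
+\Big\{\sum_jW_j\lambda(t\mid X_j)-\lambda(t\mid x)\Big\}dt .
$$

The weights are predictable, so the first part contributes a centred martingale integral with variance at most $D/k$. When $\iota(t)=1$, the weights reproduce polynomials of degree $\underline s$, and the second part has density at most $Db^s$ in absolute value. Otherwise that density is bounded by $L$.

Hence the bias is at most $D(b^s+e^{-ck})\le Db^s$, and the variance is at most $D(k^{-1}+b^{2s}+e^{-ck})\le D/k$. This is (A2).

## 5 Appendix: Proofs

**Lemma 5.1.** *Let $\omega(t)=t^2/(4+t)^2$. The polynomial $\rho$ is nonnegative, vanishes at 0, and satisfies:*

1. *$\rho(v)\ge\omega(K^2|v|)$ for all $v\le1$;*
2. *$\rho(v)-\rho(v_0)\ge-\min\{1,4K^2|v-v_0|\}$ for all $v\le1$ and $0\le v_0\le1$;*
3. *$\sum_j|a_j|\le36^K$.*

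*Proof.* We have $\Phi(\sin^2\vartheta)=\{\sin K\vartheta/(K\sin\vartheta)\}^2$. Hence

$$
\Phi(v)=\prod_{j=1}^{K-1}(1-v/z_j),\qquad z_j=\sin^2(j\pi/K)\ge\frac4{K^2},\qquad
\sum_j\frac1{z_j}=\frac{K^2-1}3\ge\frac{K^2}4 .
$$

Put $t=K^2|v|$. If $v<0$, then $\Phi(v)\ge1+t/4$. If $0\le v\le1$, then $0\le\Phi(v)\le e^{-t/4}$ for $t\le4$, and $0\le\Phi(v)\le1/t$ for $t\ge4$. Both bounds are at most $4/(4+t)$. This proves the first claim and shows that $0\le\rho\le1$ on $[0,1]$.

Markov's polynomial inequality, applied to $\rho-1/2$, gives $|\rho'|\le4K^2$ on $[0,1]$. This proves the second claim for $v\ge0$. For $v<0$, use $\rho(v)\ge\rho(0)$ and $v_0\le|v-v_0|$.

The absolute coefficients of $1-\Phi$ sum to $\Phi(-1)-1\le\mathcal T_K(3)\le6^K$, which gives the third claim. ∎

**Lemma 5.2.** *For $l\ge1$ let $u_l=(\Pi_{l-1}-\Pi_l)p$, and put $\eta=\sigma^{-1}\sum_{l\ge1}2^{ls/2}|u_l|$. In $\mathcal P(\varepsilon)$,*

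$$
\|\Pi_lp-p\|_\infty\le D\sigma2^{-ls}\quad(l\ge0),\qquad \eta\le D,\qquad \mathbb E\eta(X)\le D(\varepsilon+h^{d/2}).
$$

*Proof.* Since $p=1-\exp\{-\int_0^1\lambda(t\mid\cdot)\,dt\}$, both $\|p\|_s$ and $\|g\|_s$ are at most $D$. On each of its cubes $I$, the projection $\Pi_l$ has a kernel bounded by $D/|I|$ and reproduces polynomials of degree less than $q$. Taylor's formula gives the first two claims.

For the third, write $p=\phi_{\beta_0}-g$. The smooth part satisfies

$$
|(\Pi_{l-1}-\Pi_l)\phi_{\beta_0}|\le D(2^{-l}h)^q\le D\sigma2^{-ls}h^{d/2}.
$$

For every dyadic cube $I$ of side $2^{1-l}h$, we claim that

$$
\int_I|(\Pi_{l-1}-\Pi_l)g|\le D\sigma2^{-ls}\,|I\setminus A|.
\tag{5.1}
$$

If $|I\cap A|=0$, this follows from the uniform approximation bound applied to $g$. Suppose that $|I\cap A|>0$. The gradient of a $C^1$ function vanishes almost everywhere on its zero set. By iteration, there is a point of $I$ where $g$ and all its derivatives up to order $\underline s$ vanish. Therefore $g\le D\sigma2^{-ls}\mathbf 1_{A^c}$ on $I$. The projections are bounded on $L^1(I)$, so (5.1) follows.

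Now sum over $I$ and $l$, using $|A^c|\le L\varepsilon$ and (M1). ∎

**Proof of Theorem 4.1.** Put $\gamma=(1-2\bar\varepsilon)/6$ and $\varepsilon_n=P_n(A^c)$. Take $n$ large enough that $b\le h$.

*Step 1: the covariates.* We shrink $\mathcal E_n$ so that, on this event, $\varepsilon_n\le1/2-2\gamma$, every dyadic cube $I$ of side $h$ has $P_n(I)\le2Lh^d$, and

$$
P_n\big\{|\phi_\beta-\phi_{\beta_0}|<c\|\beta-\beta_0\|\big\}\le\gamma\qquad\text{for all }\beta\in B.
\tag{5.2}
$$

We still have $\mathbb P(\mathcal E_n^c)\le D/n$. For the first two requirements this follows from Bernstein's inequality. The set in (5.2) lies in a slab $\{|(1,x^\top)\mathbf e|\le Dc\}$ with $\|\mathbf e\|=1$. For small $c$, every such slab has probability at most $\gamma/2$. Slabs form a Vapnik–Chervonenkis class, so (5.2) fails with exponentially small probability.

Write $\mathbb E_X$ for expectation given covariates in $\mathcal E_n$. Conditions (A1)–(A2) and the bound on the projection kernels give

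$$
|\mathbb E_X\Pi_l\widehat p_i-\Pi_lp|\le Db^s,\qquad
\operatorname{Var}_X(\Pi_l\widehat p_i)\le\frac{DK}{n(2^{-l}h)^d}\le D\sigma^22^{ld}.
\tag{5.3}
$$

When $2^{-l}h\ge b$, the variance bound follows by adding the independent contributions of the cubes of side $b$. When $2^{-l}h<b$, it follows directly from (A2) and Minkowski's inequality.

*Step 2: screening.* Each $\Pi_0\widehat p_i(x)$ has conditional mean squared error at most $D\sigma^2$. If the median of $4K+1$ such estimators errs by more than $t\sigma$, then at least $2K+1$ of them do. Hence

$$
\mathbb P_X\big(|\widetilde p(x)-p(x)|>t\sigma\big)\le(D/t)^{4K+2}.
$$

With $\zeta=1+|\widetilde p-p|/\sigma$, it follows that

$$
\mathbb E_X\zeta(x)^j\le D^j,\qquad 1\le j\le4K.
\tag{5.4}
$$

Choose $D_1$ so that the tail probability at $t=D_1$ is at most $\gamma/2$. The restrictions of $\widetilde p$ to the cubes of side $h$ are conditionally independent. By Hoeffding's inequality, the event

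$$
\Omega_n=\mathcal E_n\cap\big\{P_n(|\widetilde p-p|>D_1\sigma)\le\gamma\big\}
$$

satisfies $\mathbb P(\Omega_n^c)\le D/n+\exp(-ch^{-d})\le D/n$.

On $\Omega_n$, the set $A_0=A\cap\{|\widetilde p-p|\le D_1\sigma\}$ has $P_n(A_0)\ge1/2+\gamma$. By the definition of $\widetilde\beta$, the set $\{|\widetilde p-\phi_{\widetilde\beta}|\le D_1\sigma\}$ has at least the same mass. Their intersection has mass at least $2\gamma$, and on it $|\phi_{\widetilde\beta}-\phi_{\beta_0}|\le2D_1\sigma$. By (5.2),

$$
\|\widetilde\beta-\beta_0\|\le D_2\sigma
$$

for a suitable $D_2$. With $D_3=D_1+\sqrt{d+1}\,D_2$, we also have $w=1$ on $A_0$.

*Step 3: the error in the criterion.* Let $\mathbb D\subset\mathbb C^{d+1}$ be the ball with centre $\widetilde\beta$ and radius $2D_2\sigma$. For large $n$, the map $\beta\mapsto\phi(x,\beta)$ is holomorphic and Lipschitz on $\mathbb D$, uniformly in $x$.

Fix $\beta\in\mathbb D$ and $x$ with $w(x)=1$, and put $u_0=\phi_\beta-\Pi_0p$. The definition of $w$ and Lemma 5.2 give

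$$
\phi_\beta-p=\sum_{l\ge0}u_l,\qquad |\phi_\beta-p|+|u_0|\le D_0\sigma\zeta
\tag{5.5}
$$

for some constant $D_0\ge1$. We will take $D_4\ge1$. The constants in this step do not depend on $D_4$ or $D_5$.

Let $\rho^J_\beta$ be (3.1) with $u_l$ in place of $\widehat u_{i,l}$. Every omitted multi-index has a nonzero entry, so

$$
\sum_{l_1+\dots+l_j>J}\ \prod_{i=1}^j|u_{l_i}|
\le2^{-sJ/2}\big\{(|u_0|+\sigma\eta)^j-|u_0|^j\big\}
\le2^{-sJ/2}\,j\,\eta\,(D\sigma\zeta)^j .
$$

By Lemma 5.1(3),

$$
\big|\rho^J_\beta-\rho\big((\phi_\beta-p)/M\big)\big|\le2^{-sJ/2}D^K\eta\,\zeta^{2K}.
\tag{5.6}
$$

Write $\mathbb E'$ for expectation given the covariates and the estimators used in screening. By (5.3), (5.5) and Lemma 5.2,

$$
|\mathbb E'\widehat u_{i,l}-u_l|\le Db^s\le D\sigma,\qquad
\mathbb E'|\widehat u_{i,l}|^2\le D\sigma^2\zeta^22^{ld}.
$$

Each inner sum in (3.1) has at most $2^{J+2K}$ terms, and the factors of each term are independent. Therefore

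$$
|\mathbb E'\widehat\rho_\beta-\rho^J_\beta|\le D^{K+J}\zeta^{2K}b^s/\sigma,\qquad
\mathbb E'|\widehat\rho_\beta|^2\le D^{K+J}\zeta^{4K}.
\tag{5.7}
$$

The cubes $I$ of side $h$ contribute independently to $\widehat Q_n(\beta)$. The Cauchy–Schwarz inequality within each cube gives

$$
\operatorname{Var}'\widehat Q_n(\beta)\le\sum_IP_n(I)\,P_n\big(\mathbf 1_Iw\,\mathbb E'|\widehat\rho_\beta|^2\big)
\le D^{K+J}h^d\,P_n\zeta^{4K}.
\tag{5.8}
$$

Define

$$
R_1=\sigma\sup_{\|\beta-\widetilde\beta\|\le D_2\sigma}\big\|\nabla(\widehat Q_n-Q_n)(\beta)\big\| .
$$

The function $\widehat Q_n-Q_n$ is holomorphic on $\mathbb D$. By Cauchy's estimate and the mean value property, $R_1$ is at most $D$ times the average of $|\widehat Q_n-Q_n|$ over $\mathbb D$. We apply (5.6)–(5.8), then (5.4), and then Lemma 5.2. This yields

$$
\mathbb E(R_1\mathbf 1_{\mathcal E_n})\le2^{-sJ/2}D^K(\varepsilon+h^{d/2})+D^{K+J}(h^{d/2}+b^s/\sigma).
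$$

Choose the integer $D_5$ so that $2^{-sJ/2}D^K\le2^{-K}$. With a new constant $D$,

$$
\mathbb E(R_1\mathbf 1_{\mathcal E_n})\le2^{-K}\varepsilon+D^K(h^{d/2}+b^s/\sigma).
\tag{5.9}
$$

*Step 4: conclusion.* Put

$$
y(x)=D_0\zeta(x)/D_4,\qquad R_2=2K\,36^KP_n(\mathbf 1_{A^c}\,y^{2K}).
$$

By (5.4), we can choose $D_4\ge D_0(1+D_1)$ so that $\mathbb E(R_2\mathbf 1_{\mathcal E_n})\le2^{-K}\varepsilon$ for every $K$.

Work on $\Omega_n$, and let $t=K^2\|\widehat\beta_K-\beta_0\|/\sigma$. Note that $\|\widehat\beta_K-\beta_0\|/\sigma\le D\min(1,t)$. Where $w=1$, the arguments of $\rho$ in $Q_n(\widehat\beta_K)$ and $Q_n(\beta_0)$ are at most $y$ in absolute value, by (5.5). We split $Q_n(\widehat\beta_K)-Q_n(\beta_0)$ into three parts.

- On $A$ every contribution is nonnegative, because $\rho(0)=0$. On $A_0$ we have $w=1$ and $y\le1$. By (5.2) and Lemma 5.1(1), the total is at least $\omega(ct)/2$.
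- On $A^c\cap\{w=1,\,y\le1\}$ we have $0\le g/M\le1$. By Lemma 5.1(2), the total is at least $-\varepsilon_n\min(1,Dt)$. This is where the sign of $g$ is used.
- On $A^c\cap\{w=1,\,y>1\}$ we use $|\rho'|\le2K\,36^Ky^{2K}$ on $[-y,y]$. The total is at least $-DR_2\min(1,t)$.

By Step 2, $\beta_0$ is feasible, so $\widehat Q_n(\widehat\beta_K)\le\widehat Q_n(\beta_0)$. With $R=D(R_1+R_2)$, we obtain

$$
\tfrac12\,\omega(ct)\le\varepsilon_n\min(1,Dt)+R\min(1,t).
\tag{5.10}
$$

If $R\le\gamma$, then $\omega(ct)\le1-2\gamma$, so $t\le D$. On this range $\omega(ct)$ is at least a constant times $t^2$, and (5.10) gives $t\le D(\varepsilon_n+R)$. If $R>\gamma$, then $\|\widehat\beta_K-\beta_0\|\le2D_2\sigma\le D\sigma R$. In both cases,

$$
\|\widehat\beta_K-\beta_0\|\le D\sigma(\varepsilon_nK^{-2}+R).
$$

Take expectations, using (5.9), $\mathbb E\varepsilon_n\le\varepsilon$, $2^{-K}\le DK^{-2}$ and $\sigma h^{d/2}\le(K/n)^{1/2}$. Since $B$ is compact, $\Omega_n^c$ contributes at most $D/n$. This proves (4.1). ∎

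**Lemma 5.3.** *Let $K\ge1$ be an integer, $M>0$, $0<\varepsilon'<1$ and $\Delta=\varepsilon'M/K^2$. There are probability measures $\nu_0$ on $[-M,0]$ and $\nu_1$ on $[-M,\Delta]$ with the same first $K$ moments, such that $\nu_0\{0\}\ge1-\varepsilon'$ and $\nu_1\{\Delta\}\ge1-\varepsilon'$.*

*Proof.* Let $0=y_0>\dots>y_K=-M$ be the Chebyshev points, at which $\mathcal T_K(1+2y_i/M)=(-1)^i$. Lagrange's formula gives a signed measure $\mu$ on these points such that $\int P\,d\mu=P(\Delta)$ for every polynomial $P$ of degree at most $K$. Its weights

$$
\mu\{y_i\}=\prod_{j\ne i}\frac{\Delta-y_j}{y_i-y_j}
$$

have signs $(-1)^i$, and $\mu\{0\}\ge1$. Thus $\mu$ has total mass 1 and total variation $\mathcal T_K(1+2\Delta/M)$.

Write $\Delta/M=\sinh^2\vartheta$. The positive part $\mu^+$ has mass $Z=(1+\cosh2K\vartheta)/2=\cosh^2K\vartheta$. Let $\nu_0=\mu^+/Z$, and let $\nu_1$ be $1/Z$ times the sum of $\mu^-$ and the unit mass at $\Delta$. Their first $K$ moments agree, and both atoms have mass at least $1/Z$. Finally,

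$$
1-1/Z=\tanh^2K\vartheta\le K^2\Delta/M=\varepsilon'. \qquad ∎
$$

**Proof of Theorem 4.2.** We use laws of the form (2.2). Under these laws $\delta$ is Bernoulli with mean $p(X)$, and the law of $Y$ given $(\delta,X)$ does not depend on $p$. It therefore suffices to consider the pairs $(\delta_i,X_i)$.

Let $\mathbf e$ be the coordinate vector under consideration. The laws with $p=\phi_0$ and $p=\phi_{c\mathbf e/\sqrt n}$ belong to $\mathcal P(0)$. The Kullback–Leibler divergence between the two samples is at most $Dc^2$. For small $c$ this gives the bound with $n^{-1/2}$ in place of $\psi_n$. It remains to treat the second term of (1.1), for $\varepsilon>0$.

*Step 1: two priors.* In this proof, set

$$
K=\lceil\ell\rceil,\quad h=(K/n)^{1/(2s+d)},\quad M=c_1h^s,\quad
\varepsilon'=\frac{\varepsilon}{10\cdot2^d},\quad \Delta=\frac{\varepsilon'M}{K^2},
$$

where $c_1$ is a small constant. Then $\Delta$ has the order of the second term of (1.1).

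Take a smooth $\theta\ge0$, supported in $(-1,1)^d$, whose integer translates sum to 1. For $m\in\mathbb Z^d$ put $\theta_m(x)=\theta(x/h-m)$. At most $Dh^{-d}$ of these functions are nonzero on the unit cube, and at most $2^d$ are nonzero at any point. Define

$$
\chi=\frac{\phi_{\Delta\mathbf e}-1/2}{\Delta},\qquad
p_\xi=\frac12+\chi\sum_m\xi_m\theta_m .
$$

We have $0\le\chi\le1/4$, and the derivatives of $\chi$ are bounded uniformly in $\Delta\le1$. If all $|\xi_m|\le M$, then $\|p_\xi-1/2\|_s\le Dc_1$. We take $c_1$ small enough for the smallness requirement following (2.2) to hold, and for $1/4\le p_\xi\le3/4$.

Under prior 0, draw the $\xi_m$ independently from $\nu_0$ and set $\beta_0=0$. Under prior 1, draw them from $\nu_1$ and set $\beta_0=\Delta\mathbf e$. In both cases $p_\xi\le\phi_{\beta_0}$. Equality holds at $x$ whenever all coefficients with $\theta_m(x)>0$ equal the distinguished atom, 0 or $\Delta$. The expected measure of $A^c$ is therefore at most $2^d\varepsilon'=\varepsilon/10$. By Markov's inequality, each prior gives probability at least $9/10$ to $\mathcal P(\varepsilon)$.

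*Step 2: the mixtures are close.* Divide the indices $m$ into their $2^d$ classes modulo 2. Within a class, the supports of the $\theta_m$ are disjoint. We change the law of the coefficients from $\nu_0$ to $\nu_1$ one class at a time.

For one such change, condition on the covariates and on the coefficients of the other classes. The responses in different supports are then independent. Consider one support, containing $N$ subjects. Their responses are Bernoulli with means $\pi_i+\xi\alpha_i$, where $1/4\le\pi_i\le3/4$ and $|\alpha_i|\le1/4$. Let $\mathcal L_\xi$ be their likelihood ratio with respect to $\xi=0$. Then

$$
\mathbb E_0(\mathcal L_\xi\mathcal L_{\xi'})
=\prod_{i=1}^N\Big\{1+\frac{\xi\xi'\alpha_i^2}{\pi_i(1-\pi_i)}\Big\}
=\sum_ke_k(\xi\xi')^k,\qquad 0\le e_k\le\binom Nk .
$$

The moments of $\nu_0$ and $\nu_1$ agree up to order $K$. Those of order $k>K$ differ by at most $2\varepsilon'M^k+\Delta^k\le\varepsilon M^k$. Also $\int\mathcal L_\xi\,d\nu_0\ge\nu_0\{0\}\ge1/2$. The chi-square divergence between the two mixtures on this support is thus at most

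$$
2\,\mathbb E_0\Big(\int\mathcal L_\xi\,d(\nu_1-\nu_0)\Big)^2\le2\varepsilon^2\sum_{k>K}\binom NkM^{2k}.
$$

This also bounds their Kullback–Leibler divergence.

We have $\mathbb E\binom Nk\le\{n(2h)^d\}^k/k!$ and $nh^dM^2=c_1^2K$. Moreover, $\varepsilon^2h^{-d}\le\varepsilon^2n^{1-2r}\le e^K$. Sum over the supports and average over the conditioning variables. For small $c_1$, the divergence caused by changing one class is at most

$$
D\varepsilon^2h^{-d}\sum_{k>K}\frac{(2^dc_1^2K)^k}{k!}
\le De^K\sum_{k>K}(2^de\,c_1^2)^k\le Dc_1^2 .
$$

By Pinsker's inequality and the triangle inequality, the total variation distance between the two full mixtures is at most $1/10$ once $c_1$ is small enough.

The two error probabilities of any test between these mixtures therefore sum to at least $9/10$. Removing the laws outside $\mathcal P(\varepsilon)$ reduces this sum by at most $2/10$. Apply this to the test that compares $\mathbf e^\top\widehat\beta$ with $\Delta/2$. For some law in $\mathcal P(\varepsilon)$, the error in this coordinate is at least $\Delta/2$ with probability at least $7/20>1/3$. ∎

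**Proof of Theorem 4.3.** The lower bounds follow from Theorem 4.2. For the upper bounds, use the estimators of Section 4.4 in (4.1). Put $y=\varepsilon n^{1/2-r}$, so that $\ell=\log(e+y^2)$ and

$$
\sqrt n\,\psi_n(\varepsilon)=1+y\,\ell^{\,r-2}\ge c\,e^{\ell/4}.
\tag{5.11}
$$

If $s>d/2$, then $b^s\le n^{-1/2}$ for large $n$. Take $K=2+\lfloor a\ell\rfloor$, with $0<a\le1/2$ and $a\log D_*\le1/4$. Both terms of (4.1) are then at most $D\psi_n(\varepsilon)$. The left side of (5.11) is bounded exactly when $y$ is bounded, and $1/2-r=d/(4s+2d)$. This gives the root-$n$ threshold.

If $s\le d/2$ and $\varepsilon\ge n^{-\alpha}$, take $K=2+\lfloor a\log n\rfloor$, with $0<a\le1/2$ and $a\log D_*<s/d-r-\alpha$. Both terms of (4.1) are $O\{\varepsilon n^{-r}(\log n)^{r-2}\}$. Since $\ell\le2\log n$, they are $O\{\psi_n(\varepsilon)\}$.

Finally, $\ell\asymp\log n$ for fixed $\varepsilon>0$. ∎

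**Proof of Theorem 4.4.** Fix a large $t$, and let $K_0$ be the smallest $K\ge2$ with $v_K\ge t\psi_n(\varepsilon)$. For large $n$ we have $K_0\le\log n$, uniformly in $\varepsilon$. By the definition of $K_0$ and (5.11),

$$
v_{K_0}\le(2D_*)^2t\,\psi_n(\varepsilon),\qquad K_0\ge c\max(\ell,\log t).
$$

For $K\ge K_0$, the first term of (4.1) is therefore at most $D\psi_n(\varepsilon)$. Markov's inequality gives

$$
\sum_{K_0\le K\le\log n}\mathbb P\big(\|\widehat\beta_K-\beta_0\|>v_K\big)
\le\sum_{K\ge K_0}\Big\{\frac{D\psi_n(\varepsilon)}{v_K}+2^{1-K}\Big\}
\le\frac Dt+2^{2-K_0}.
$$

The right side tends to zero uniformly as $t\to\infty$. Outside the events in this sum, $K_0$ satisfies the selection rule, so $\widehat K\le K_0$ and

$$
\|\widehat\beta_{\widehat K}-\beta_0\|\le3v_{K_0}\le Dt\,\psi_n(\varepsilon). \qquad ∎
$$
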